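# Only Square-Root Losses Have Benign Landscapes for General Halfspaces with Adversarial Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which margin losses have no bad local minima for learning general halfspaces under the Gaussian distribution with adversarial label noise. Prior work used a sequence of non-convex objectives and left open whether one objective can suffice. We give a complete classification: a loss $\ell$ works if and only if it is constant on positive margins and $r\mapsto\ell(-r^2)$ is bi-Lipschitz. The model example is the square root of the perceptron loss, which has no parameters. Each of its stationary points has error within a constant factor of every halfspace in the same hemisphere. This holds for all thresholds and noise rates, and for all smooth strongly log-concave marginals. A square-root shape remains necessary, over a wide range of margins, for losses tuned to the threshold and the noise rate.

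## 1. Introduction

We study the optimization landscape of surrogate losses for linear classification with corrupted labels. We begin with the setting and the question.

### 1.1. Background and Motivation

A halfspace, or Linear Threshold Function (LTF), is a function $\mathrm{sign}(\mathbf w\cdot\mathbf x-b)$ with $\mathbf w\in\mathbb S^{d-1}$ and $b\in\mathbb R$. For a distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$, $d\ge2$, let $\mathrm{err}(\mathbf w,b)$ be its misclassification probability, and let $\mathrm{opt}=\inf\mathrm{err}$. The labels are arbitrary.

A *loss* is a continuous non-increasing function $\ell:\mathbb R\to\mathbb R$ of at most exponential growth. It defines the objective
$$\mathcal L(\mathbf w,b)=\mathbf E\big[\ell\big(y(\mathbf w\cdot\mathbf x-b)\big)\big],\qquad(\mathbf w,b)\in\mathbb S^{d-1}\times\mathbb R .$$

**Definition 1.1 (Benign Loss).** A point $(\mathbf w,b)$ is *$C$-competitive* if $\mathrm{err}(\mathbf w,b)\le C\,\mathrm{err}(\mathbf w^*,t)$ for all $(\mathbf w^*,t)$ with $\mathbf w\cdot\mathbf w^*\ge0$. A loss is *benign* if there is a $C\ge1$ such that, for every $\mathcal D$ with standard normal $\mathbf x$-marginal:

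(a) every local minimum of $\mathcal L$ is $C$-competitive;

(b) if $y=\mathrm{sign}(\mathbf w^*\cdot\mathbf x-t)$, then $\mathcal L$ has a local minimum with $\mathbf w\cdot\mathbf w^*\ge0$.

Condition (b) prevents (a) from being vacuous. The restriction to a hemisphere is the usual sign ambiguity, which an algorithm resolves by starting from two antipodal points.

**One Objective vs Many** For homogeneous halfspaces, a sigmoid whose width matches the noise rate has only good stationary points, up to sign (Diakonikolas et al., 2020). For general halfspaces, Diakonikolas et al. (2022) run online gradient descent on a schedule of ramp losses with varying centers and widths. The gradients of these ramps are, up to sign, the band vectors
$$\mathbf g_{a,b}(\mathbf w)=\mathbf E\big[y\,(\mathrm{proj}_{\mathbf w^\perp}\mathbf x)\,\mathbb 1\{|\mathbf w\cdot\mathbf x-b|\le a\}\big].$$
Each band is guaranteed to be informative only when the angle to the target lies in a narrow range. They leave open whether a single objective could replace the schedule. We ask for more than existence.

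*Exactly which losses are benign for general halfspaces?*

### 1.2. Our Results and Techniques

Write $\psi(r)=\ell(-r^2)$. We say that $\ell$ is a *square-root loss with distortion $\Lambda$* if it is constant on $[0,\infty)$ and, for some $a>0$,
$$a(r'-r)\le\psi(r')-\psi(r)\le\Lambda a(r'-r)\qquad\text{for all }0\le r\le r'.$$
The loss $\ell_{1/2}(z)=2\sqrt{\max(-z,0)}$ has distortion 1.

**Theorem 1.2 (Classification).** *A loss is benign if and only if it is a square-root loss.*

The positive direction holds for all stationary points and needs no symmetry. Call a density $e^{-V}$ *$\kappa$-conditioned* if $V-\|\mathbf x\|^2/2$ is convex and $V-\kappa\|\mathbf x\|^2/2$ is concave. The standard normal has $\kappa=1$.

**Theorem 1.3 (Stationary Points).** *Let the $\mathbf x$-marginal be $\kappa$-conditioned, and let $\ell$ be a square-root loss with distortion $\Lambda$. Then $\mathcal L$ is differentiable and every stationary point is $C$-competitive, where $C$ depends only on $\kappa$ and $\Lambda$.*

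Definition 1.1 asks one loss to serve every instance. The square root is still forced if the threshold is given and the loss is chosen after seeing the threshold and the noise rate. Let $\varphi,\Phi$ denote the standard normal density and distribution function.

**Theorem 1.4 (Tuned Losses).** *Fix $C\ge1$, $t\ge2$, $\epsilon=\Phi(-t)/(100C)$, and a loss $\ell$. Suppose that, whenever the marginal is standard normal and $\mathrm{err}(\mathbf w^*,t)\le\epsilon$, every local minimum $\mathbf w$ of $\mathcal L(\cdot,t)$ with $\mathbf w\cdot\mathbf w^*\ge0$ has $\mathrm{err}(\mathbf w,t)\le C\epsilon$. Then $(\ell(-s)-\ell(s))/\sqrt s$ is positive and varies by a factor of at most $O(C)$ over*
$$16\log(800C)/t\le s\le t/30 .$$
*In particular, a sigmoid or a centered ramp of any width requires $C=\widetilde\Omega(\log^{1/4}(1/\epsilon))$.*

Finally, the singular derivative of $\ell_{1/2}$ is no obstacle to optimizing it from samples.

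**Theorem 1.5 (Single-Objective Learner).** *Fix $\kappa$, and let the marginal be an unknown $\kappa$-conditioned distribution with mean zero. Using $O(\log^2(1/\epsilon))$ minibatch gradients of the $\ell_{1/2}$ objective and one validation step, we can find a halfspace of error $O(\mathrm{opt})+\epsilon$ with probability at least $4/5$. This takes $N=\widetilde O(d/\epsilon)$ samples and time $\widetilde O(Nd)$.*

**Discussion** Here is the intuition for the exponent $1/2$. When the threshold $t$ is large, the positive examples lie near $t\mathbf w^*$ in any plane containing $\mathbf w^*$. A hypothesis at angle $\theta$ from $\mathbf w^*$ gives them margin about $-t\theta^2/2$. Minimizing $\mathcal L$ therefore resembles M-estimation of a location (Huber, 1964), with penalty $\psi$ on the rescaled angle.

The perceptron loss computes a mean, which distant outliers can move. A bounded loss has a redescending influence function, so a small nearby cluster can trap it. The square root computes a median and has neither defect.

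For the Gaussian, the negative $\mathbf w$-gradient of the $\ell_{1/2}$ objective equals $\frac14\int_0^\infty a^{-3/2}\mathbf g_{a,b}(\mathbf w)\,da$. Thus one fixed average of band vectors replaces the whole schedule. The main step in its analysis is that the examples of large influence lie between two parabolas, in a region of very small mass.

### 1.3. Related Work

Error $O(\mathrm{opt})+\epsilon$ was obtained in polynomial time for homogeneous halfspaces by Awasthi et al. (2017), and for general Gaussian halfspaces by Diakonikolas et al. (2018). The learner of Diakonikolas et al. (2022) is specific to the Gaussian and uses $\widetilde O(d/\epsilon^2)$ samples. Zheng (2026) treats general halfspaces under all log-concave marginals, a larger class than ours, in polynomial time. That algorithm combines sum-of-squares moment estimation, conditioning, and a grid of homogeneous problems. None of these works gives a single objective with a benign landscape for general halfspaces.

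Diakonikolas et al. (2020) rule out a constant factor for convex losses. Wang et al. (2026) show that, with no noise and a known threshold, a very broad class of losses has a benign Gaussian landscape on the target hemisphere. Theorems 1.2 and 1.4 show how little of this class survives noise.

Several of our tools have precedents. Weighting examples by an inverse margin is used for Massart noise by Chandrasekaran et al. (2024) and Diakonikolas & Zarifis (2025). Owen (2007) studies a rare-class limit of logistic regression in which only the minority mean matters. Our Lemma 2.2 plays the role of the decoupling inequality of Diakonikolas et al. (2022). The use of geometrically decreasing steps follows that paper and Wang et al. (2026).

## 2. Preliminaries

The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$ and $\Lambda$. Let $\mu$ be the $\kappa$-conditioned marginal. Translating $\mathbf x$ only reparametrizes $b$, so we assume that $\mu$ has mean zero. Put $I(p)=p\sqrt{\log(e/p)}$. This function is increasing on $(0,1]$, and comparable arguments give comparable values.

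Every planar marginal of $\mu$ is $\kappa$-conditioned. Convexity follows from the theorem that marginals of log-concave functions are log-concave (Prékopa, 1973), and concavity from Hölder's inequality. For the rest of this section, $e^{-V}$ is such a planar density. It satisfies
$$\tfrac12\|\mathbf x'-\mathbf x\|^2\le V(\mathbf x')-V(\mathbf x)-\nabla V(\mathbf x)\cdot(\mathbf x'-\mathbf x)\le\tfrac\kappa2\|\mathbf x'-\mathbf x\|^2.\tag{1}$$
Hence $\max e^{-V}\asymp1$, the mode has norm $O(1)$, and $V(\mathbf x)-\min V\asymp\|\nabla V(\mathbf x)\|^2$. Also, $\mathbf x$ is within distance $\|\nabla V(\mathbf x)\|$ of the mode.

The *apex* $\mathbf x_H$ of a closed halfplane $H$ is the minimizer of $V$ on $H$. Set
$$F=e^{-V(\mathbf x_H)},\qquad\gamma=\|\nabla V(\mathbf x_H)\|,\qquad\sigma=1/(1+\gamma).$$
*Apex coordinates* $(\zeta,u)$ are orthonormal coordinates centered at $\mathbf x_H$, with $\zeta$ along the inner normal of $H$. If the mode is interior to $H$, then $\gamma=0$. Otherwise $H=\{\zeta\ge0\}$. In both cases, (1) gives
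$$Fe^{-\gamma\zeta-\kappa(\zeta^2+u^2)/2}\le e^{-V}\le Fe^{-\gamma\zeta-(\zeta^2+u^2)/2}.\tag{2}$$

**Lemma 2.1 (Caps).** *Let $p=\mu(H)$.*

*(a) We have $p\asymp F\sigma$ and $\int_H\|\mathbf x-\mathbf x_H\|^2d\mu\lesssim p$. Each of the two sets $\{\zeta\ge\sigma,\ \pm u\ge0\}$ has mass $\gtrsim p$.*

*(b) We have $1/\sigma\asymp\sqrt{\log(e/p)}$, $F\asymp I(p)$, and $\|\mathbf x_H\|\lesssim1/\sigma$.*

*Proof.* By (2), the density is $\gtrsim F$ on $[\sigma,2\sigma]\times[-1,1]$. The upper bounds in (a) follow by integrating (2), over $\{\zeta\ge0\}$ if $\gamma>0$ and over the plane if $\gamma=0$.

For (b), part (a) gives $\log(1/p)=V(\mathbf x_H)-\min V+\log(1+\gamma)+O(1)$. Thus $\log(e/p)\asymp1+\gamma^2$, and the three claims follow. ∎

**Lemma 2.2 (Parabolic Decoupling).** *Let $H$ have mass $p$. Let $D\in\mathbb R$ satisfy $\gamma D\ge0$, and set $W=(1+|u|)/\sqrt{|\zeta-D|}$. Let $S$ be any event, possibly depending on the label, with $\Pr[S]\le\delta\le2p$. Then, for $\rho\in(0,1)$,*
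$$\mathbf E[W\mathbb 1_S]\lesssim\sqrt{\delta I(p)},\qquad\mathbf E\big[W^2\mathbb 1_S\mathbb 1\{|\zeta-D|\ge\rho\}\big]\lesssim I(p)\log(e/\rho).$$

*Proof.* For $\lambda\ge3$, the region $W\ge\lambda/\sqrt\sigma$ is $|\zeta-D|\le\sigma(1+|u|)^2/\lambda^2$. On it,
$$-\gamma\zeta\le\gamma|\zeta-D|\le(1+u^2)/4,$$
so by (2) the density is $\lesssim Fe^{-u^2/4}$. Integrating gives $\Pr[W\ge\lambda/\sqrt\sigma]\lesssim p/\lambda^2$. Therefore $\mathbf E[W\mathbb 1_S]\lesssim(\delta\lambda+p/\lambda)/\sqrt\sigma$. The choice $\lambda=5\sqrt{p/\delta}$ proves the first bound.

For the second, the region $W<3/\sqrt\sigma$ contributes at most $9\delta/\sigma\lesssim F$. The rest contributes at most a constant times
$$F\int(1+|u|)^2e^{-u^2/4}\log\frac{(1+|u|)^2}{\rho}\,du\lesssim F\log(e/\rho).\qquad∎$$

## 3. Structural Result: Square-Root Losses Are Benign

In this section we prove Theorem 1.3. After scaling the loss, we may write
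$$\ell(-s)=\ell(0)+\int_0^sh,\qquad s^{-1/2}\le h(s)\le\Lambda s^{-1/2}.$$
Fix $(\mathbf w,b)$, and let $m=\mathbf w\cdot\mathbf x-b$, $H=\{m\ge0\}$ and $Y=(1+y)/2$. For an affine function $f$, define
$$G(f)=\mathbf E\big[(Y-\mathbb 1_H)\,h(|m|)\,f(\mathbf x)\big].$$

We have $|\ell(z+\delta)-\ell(z)|\le2\Lambda|\delta|/\sqrt{|z|}$, and $(1+\|\mathbf x\|)/\sqrt{|m|}$ is integrable. By dominated convergence, $\mathcal L$ is differentiable and $\partial_b\mathcal L=G(1)$. Its negative gradient on the sphere is the vector $\mathbf g\in\mathbf w^\perp$ with $\mathbf g\cdot\mathbf e=G(\mathbf e\cdot\mathbf x)$ for all $\mathbf e\perp\mathbf w$.

We use the quantities
$$q=\min(\mu(H),1-\mu(H)),\quad P=\max\big(q,\tfrac12\mathrm{err}(\mathbf w,b)\big),\quad\Gamma=\sqrt{\mathrm{err}(\mathbf w,b)\,I(P)},\quad B=1+|b|.$$
Applying (1) at the mode shows that $\sqrt{\log(e/q)}\lesssim B$. Negating all labels and all halfspaces changes none of these quantities, and we do so freely.

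**Lemma 3.1 (Gradient Size).** $\|\mathbf g\|\lesssim\Gamma+B|G(1)|$.

*Proof.* Assume $\mu(H)=q$, and fix a unit vector $\mathbf e\perp\mathbf w$. In the plane of $\mathbf w$ and $\mathbf e$, take apex coordinates for the halfplane of mass $P$ that contains $H$. Then $m=\zeta-D$ with $\gamma D\ge0$. By Lemma 2.1(b), $u-\mathbf e\cdot\mathbf x$ is a constant of size $O(B)$. The integrand of $G$ vanishes on correctly classified examples, so Lemma 2.2 gives $|G(u)|\lesssim\Gamma$. ∎

The next proposition shows that, at a poor hypothesis whose threshold is nearly stationary, the gradient is as large as Lemma 3.1 allows and points toward the target.

**Proposition 3.2 (Gradient Alignment).** *There are $c,C>0$, depending only on $\kappa$ and $\Lambda$, with the following property. Suppose that the angle $\theta$ between $\mathbf w$ and $\mathbf w^*$ is at most $\pi/2$, that $\mathrm{err}(\mathbf w,b)>C\,\mathrm{err}(\mathbf w^*,t)$, and that $|G(1)|\le c\Gamma/B$. Then*
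$$\|\mathbf g\|\asymp\Gamma,\qquad\mathbf g\cdot\mathbf w^*\gtrsim\Gamma\sin\theta,\qquad\mathrm{err}(\mathbf w,b)\lesssim\sin\theta .$$

A stationary point that is not $C$-competitive would have $G(1)=0$, $\mathbf g=\mathbf 0$ and $\Gamma>0$, which the proposition forbids. So Theorem 1.3 follows. With noiseless labels the target is a global minimum, so the "if" direction of Theorem 1.2 follows too.

*Proof.* Write $\mathbf w^*=\cos\theta\,\mathbf w+\sin\theta\,\mathbf v$ with a unit vector $\mathbf v\perp\mathbf w$, and work in the plane of $\mathbf w$ and $\mathbf v$. Let
$$H^*=\{\mathbf w^*\cdot\mathbf x\ge t\},\qquad\Delta=\mu(H\triangle H^*),\qquad S_0=\{Y\ne\mathbb 1_{H^*}\}.$$
For $C\ge2$ we have $\Delta\asymp\mathrm{err}(\mathbf w,b)>0$ and $\Pr[S_0]\le2\Delta/C$.

We may assume that the planar mode is not interior to $H$. Then $1-\mu(H)\gtrsim1$, so $\mu(H)\asymp q$. Lemma 3.1 gives $\|\mathbf g\|\lesssim\Gamma$, and it remains to prove
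$$\mathbf g\cdot\mathbf v\gtrsim\Gamma\qquad\text{and}\qquad\sin\theta\gtrsim\Delta.\tag{3}$$
Case I fixes a large constant $K$, assuming only $C\ge K$ and $c\le1/K$. Case II then fixes $C$ and $c$.

**Case I: $\Delta>K\mu(H)$.** In this case implicit constants do not depend on $K$. Let $p=\mu(H^*)$ and $S=S_0\cup H$. Then $p\asymp\Delta$ and $\Pr[S]\lesssim p/K$. Outside $S$ we have $Y-\mathbb 1_H=\mathbb 1_{H^*}$.

Let $\mathbf x^*$ be the apex of $H^*$, and let $\gamma^*=\|\nabla V(\mathbf x^*)\|$. Let $\mathbf x'$ maximize $\mathbf w\cdot\mathbf x$ on $\{V\le V(\mathbf x^*)\}$. Then $V(\mathbf x')=V(\mathbf x^*)$, and $\mathbf x'$ is the apex of $H'=\{\mathbf w\cdot\mathbf x\ge\mathbf w\cdot\mathbf x'\}$. We use the apex coordinates and the parameters $F,\gamma,\sigma$ of $H'$, with $u$ along $\mathbf v$.

The two apexes have the same potential, so $\gamma\asymp\gamma^*$. Lemma 2.1 then gives
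$$\mu(H')\asymp p,\qquad\Gamma\asymp p/\sqrt\sigma,\qquad1/\sigma\lesssim B .$$
Write $m=\zeta-D$ and $\mathbf x^*=(-A,U)$, where $A\ge0$. We have $D=b-\mathbf w\cdot\mathbf x'\lesssim B$. For large $K$ we also have $D\ge\sigma$, because $\{\zeta\ge\sigma\}$ has mass $\gtrsim p$.

Let $Q=H^*\cap\{\zeta\ge-A\}$. Since $\theta\le\pi/2$, this set contains one of the two quadrants of $H^*$ at its apex. Hence $\mu(Q)\gtrsim p$. On $Q\setminus S$ we have $|m|\le A+D$.

We first use the stationarity of the threshold to show that $\mathbf x^*$ is far from $\mathbf x'$.

**Claim 3.3.** *For large $K$, we have $A\ge D$, $\ U^2\gtrsim A/\sigma\gtrsim K$, $\ U>0$, and $\sin\theta\gtrsim p$.*

*Proof.* By (2), the density of $\zeta$ on $[D/2,\infty)$ is
$$\lesssim Fe^{-\gamma D/2-D^2/8}\lesssim F\sigma/D\asymp p/D .$$
Splitting at $|m|=D/K$ therefore gives $\mathbf E[\mathbb 1_S|m|^{-1/2}]\lesssim p/\sqrt{KD}$.

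The integrand of $G(1)$ is nonnegative outside $S$, and $Q\setminus S$ contributes $\gtrsim p/\sqrt{A+D}$. On the other hand, $|G(1)|\le c\Gamma/B\lesssim p/(K\sqrt D)$. Hence $A+D\gtrsim KD$. For large $K$, this gives $A\ge D$ and $A\gtrsim K\sigma$.

Let $R^2=A^2+U^2>0$. Apply the lower bound in (1) at $\mathbf x^*$ and the upper bound at $\mathbf x'$. Since $V(\mathbf x')=V(\mathbf x^*)$,
$$\gamma^*U\sin\theta\ \ge\ \gamma^*(U\sin\theta-A\cos\theta)\ \ge\ R^2/2\ \ge\ \gamma A/\kappa.\tag{4}$$
Thus $\gamma^*>0$ and $U\gtrsim A$, so $R\asymp U$. It follows that
$$K\lesssim A/\sigma=A+\gamma A\lesssim U+U^2 .$$
For large $K$, this forces $U\ge1$ and $U^2\gtrsim A/\sigma$. Finally, (4) gives $\sin\theta\ge U/(2\gamma^*)\gtrsim\sigma\gtrsim p$. ∎

Now let $S'=S\cup(H^*\cap\{u<U/2\})$. By Lemma 2.1(a) for $H^*$ and Markov's inequality, $\Pr[S']\lesssim p/K+p/U^2\lesssim p/K$.

The integrand of $G(u)$ is nonnegative outside $S'$. On $Q\setminus S'$ it is at least $U/(2\sqrt{2A})\gtrsim1/\sqrt\sigma$, so this set contributes $\gtrsim\Gamma$. By Lemma 2.2 for $H'$, the contribution of $S'$ is $O(\Gamma/\sqrt K)$ in absolute value. Moreover,
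$$|G(u)-\mathbf g\cdot\mathbf v|\le\|\mathbf x'\|\,|G(1)|\lesssim\Gamma/K .$$
Fixing $K$ large proves (3) in this case.

**Case II: $\Delta\le K\mu(H)$.** Implicit constants may now depend on $K$. Use the apex coordinates of $H$, with $u$ along $\mathbf v$. Then $m=\zeta$ and $\Gamma\asymp\sqrt{\Delta F}$. Write
$$\mathbf w^*\cdot\mathbf x-t=\zeta\cos\theta+f,\qquad f=u\sin\theta+\tau .$$
Put $\alpha=\sin\theta+|\tau|$ and $\eta=\min(\alpha,\sigma)$. These are positive because $\Delta>0$.

We first show that $\Delta\lesssim F\eta$; Zheng (2026) uses a similar strip estimate. If $\alpha\ge\sigma/2$, the bound follows from $\Delta\le K\mu(H)\lesssim F\sigma$. Otherwise $\cos\theta\ge1/2$, and $H\triangle H^*$ lies in the region $|\zeta|\le2\alpha(1+|u|)$. There the density is at most $Fe^{1+|u|-u^2/2}$, so $\Delta\lesssim F\alpha$.

Let $G^*$ denote $G$ with $Y$ replaced by $\mathbb 1_{H^*}$. Since $\cos\theta\ge0$, we have $(\mathbb 1_{H^*}-\mathbb 1_H)f\ge0$ everywhere.

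If $\tau\ge0$, the rectangle $(-\eta/2,0)\times[1/2,1]$ lies in $H^*\setminus H$. If $\tau<0$, its reflection through the apex lies in $H\setminus H^*$. On the relevant rectangle, $|f|\ge\alpha/2$, $h(|m|)\ge\eta^{-1/2}$, and the density is $\gtrsim F$. Consequently,
$$G^*(f)\gtrsim\alpha F\sqrt\eta\gtrsim\alpha\Gamma .$$
Lemma 2.2, applied to $S_0$, gives $|G(f)-G^*(f)|\lesssim\alpha\Gamma/\sqrt C$. Also,
$$|G(f)-\sin\theta\,(\mathbf g\cdot\mathbf v)|=|\tau-\sin\theta\,(\mathbf v\cdot\mathbf x_H)|\,|G(1)|\lesssim c\,\alpha\Gamma .$$
For large $C$ and small $c$, we conclude that $\sin\theta\,(\mathbf g\cdot\mathbf v)\gtrsim\alpha\Gamma>0$. Since $\alpha\ge\sin\theta$, this gives $\mathbf g\cdot\mathbf v\gtrsim\Gamma$. Since $\|\mathbf g\|\lesssim\Gamma$, it also gives $\sin\theta\gtrsim\alpha\gtrsim\Delta$. This proves (3). ∎

## 4. Lower Bounds: No Other Loss Is Benign

Throughout this section, $\mathbf x=(x_1,x_2)$ is standard normal in the plane. The noisy instances draw each label from one of two halfspaces, so their objective is a convex combination of two noiseless objectives. We use the standard fact that, given $x_1\ge t>0$, the excess $x_1-t$ is stochastically dominated by an exponential variable of mean $1/t$.

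### 4.1. Proof of Theorem 1.2

It remains to prove the "only if" direction. Let $\ell$ be benign with constant $C$, and normalize $\ell(0)=0$.

**Claim 4.1.** *For all $s>0$, we have $\ell(s)=0$ and $\ell(-s)>0$.*

*Proof.* Let $y=\mathrm{sign}(x_1-1)$. By Definition 1.1, some local minimum has error zero, so it is $(\mathbf e_1,1)$. We have
$$\mathcal L(\mathbf e_1,1+\delta)=\int_{-\delta}^\infty\ell(s)\varphi(1+\delta+s)\,ds+\int_\delta^\infty\ell(s)\varphi(1+\delta-s)\,ds .$$
Differentiating at $\delta=0$ and integrating by parts gives
$$\int_0^\infty\big(\varphi(1+s)-\varphi(1-s)\big)\,d(-\ell)(s)=0 .$$
The integrand is negative for $s>0$, so $\ell$ is constant on $[0,\infty)$.

If $\ell(-s)=0$ for some $s>0$, then $(\mathbf e_1,1+s)$ is a global minimum with positive error. This contradicts Definition 1.1(a). ∎

Next we compute the limit of the noiseless objective as $t\to\infty$. Let $p=\Phi(-t)$, and let $\mathbf w_r$ be the unit vector at angle $r\sqrt{2/t}$ from $\mathbf e_1$. For the labels $\mathrm{sign}(x_1-t)$, write
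$$\mathcal L(\mathbf w_r,t+\delta)/p=E_+(r,\delta)+E_-(r,\delta),$$
where $E_+$ and $E_-$ are the nonnegative contributions of positive and negative examples.

**Claim 4.2 (Rare-Class Limit).** *As $t\to\infty$, $E_+(r,\delta)\to\ell(-r^2-\delta)$ uniformly on compact sets. Uniformly in $r$, we have $E_-(r,0)\to0$, and $E_-(r,-\delta_0)\to\infty$ for each fixed $\delta_0>0$.*

*Proof.* With $\vartheta=r\sqrt{2/t}$,
$$\mathbf w_r\cdot\mathbf x-t=(x_1-t)\cos\vartheta-t(1-\cos\vartheta)+x_2\sin\vartheta.\tag{5}$$
Given $x_1\ge t$, this tends to $-r^2$ in probability, and each fixed exponential moment stays bounded. Both statements are uniform for bounded $r$. The first limit follows from the continuity and growth of $\ell$.

Similarly, $E_-(r,0)\le\mathbf E[\ell(t-x_1)\mid x_1\ge t]\to0$. Finally,
$$E_-(r,-\delta_0)\ge\ell(-\delta_0/2)\,\big(\Phi(\delta_0/2-t)/p-1\big)\to\infty .\qquad∎$$

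**Lemma 4.3 (Comparable Increments).** *For $r_1>0$ and $0<\eta\le r_2$,*
$$\psi(r_2)-\psi(r_2-\eta)\le3C\big(\psi(r_1+\eta)-\psi(r_1)\big).$$

*Proof.* Suppose not. Set $R=r_1+r_2$ and $\lambda=1/(1+3C)$. Label each point by the halfspace $(\mathbf w_0,t)$ with probability $1-\lambda$, and by $(\mathbf w_R,t)$ otherwise. Then $\mathrm{err}(\mathbf w_0,t)\le2\lambda p$. Define
$$\Psi(r,\delta)=(1-\lambda)\,\ell(-r^2-\delta)+\lambda\,\ell(-(r-R)^2-\delta).$$
Our assumption says that $\Psi(r_1+\eta,0)<\Psi(r_1,0)$. Choose $\delta_0\in(0,r_1^2)$ such that $\Psi(r_1+\eta,0)<\Psi(r_1,-\delta_0)$.

Consider $\mathcal L(\mathbf w_r,t+\delta)/p$ on the rectangle $[r_1,2R]\times[-\delta_0,R^2]$, and apply Claim 4.2 to each of the two halfspaces.

- At $(r_1+\eta,0)$, the value tends to $\Psi(r_1+\eta,0)$.
- On the side $\delta=-\delta_0$, it tends to infinity uniformly.
- On the other three sides, $r^2+\delta\ge r_1^2-\delta_0$ and $(r-R)^2+\delta\ge r_2^2-\delta_0$. So the value is at least $\Psi(r_1,-\delta_0)-o(1)$.

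For large $t$, the minimum over the rectangle is therefore interior. It is a local minimum of $\mathcal L$, and it has $\mathbf w_r\cdot\mathbf w_0\ge0$.

At this point $r^2+\delta\ge r_1^2-\delta_0>0$. By (5), the hypothesis labels negatively all but an $o(1)$ fraction of $\{x_1\ge t\}$. Its error is thus at least $(1-\lambda-o(1))p=(3C-o(1))\lambda p$, so it is not $C$-competitive. ∎

By continuity, the lemma also holds for $r_1=0$. Split $[0,1]$ into $n$ equal intervals and compare each with an arbitrary interval of length $1/n$ in $[0,\infty)$. The increment of $\psi$ on the latter lies between $\psi(1)/(3Cn)$ and $3C\psi(1)/n$. Since $\psi(1)>0$ and $\psi$ is continuous, $\ell$ is a square-root loss with distortion at most $9C^2$. This completes the proof of Theorem 1.2. ∎

### 4.2. Proof of Theorem 1.4

Let $\omega(s)=\ell(-s)-\ell(s)$, which is odd and non-decreasing. Now write $\mathbf w_\theta=(\cos\theta,\sin\theta)$. Let $M(\theta)=\mathcal L(\mathbf w_\theta,t)$ for the labels $\mathrm{sign}(x_1-t)$; this is an even function of $\theta$. Put
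$$\chi(\theta,s)=\frac{t(1-\cos\theta)-s}{\sin\theta},\qquad J(\theta)=\int_0^\infty\varphi(\chi(\theta,s))\,d\omega(s).$$

The derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner (Plackett, 1954). For $0<\theta<\pi$, this gives
$$\partial_\theta\Pr[x_1\ge t,\ \mathbf w_\theta\cdot\mathbf x\ge t-s]=-\varphi(t)\varphi(\chi(\theta,s)).$$
With $m=\mathbf w_\theta\cdot\mathbf x-t$, we have $\ell(ym)=\ell(-m)-Y\omega(m)$, and $\mathbf E[\ell(-m)]$ does not depend on $\theta$. Since the measure $d\omega$ is symmetric,
$$M'(\theta)=\varphi(t)\int_{\mathbb R}\varphi(\chi(\theta,s))\,d\omega(s)\in\big[\varphi(t)J(\theta),\,2\varphi(t)J(\theta)\big].$$
Let $J_-$ and $J_+$ be the infimum and supremum of $J$ on $[1/t,\pi/4]$.

**Claim 4.4.** $0<J_+\le400C\,J_-$.

*Proof.* Take $\theta_1,\theta_2\in[1/t,\pi/4]$. Label by $(\mathbf w_{\theta_1+\theta_2},t)$ with probability $\lambda=1/(200C)$, and by $(\mathbf w_0,t)$ otherwise. Then $\mathrm{err}(\mathbf w_0,t)\le\epsilon$.

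Every $(\mathbf w_\theta,t)$ with $\theta\in[1/t,\pi/2]$ labels the set $\{t\le x_1\le t+1/t,\ x_2\le-2\}$ negatively. Its error is therefore at least
$$(1-\lambda)(1-1/e)\Phi(-2)\Phi(-t)>\Phi(-t)/100=C\epsilon .$$
So no such point is a local minimum. In particular, $\ell$ is not constant, and $J>0$.

The objective is $(1-\lambda)M(\theta)+\lambda M(\theta-\theta_1-\theta_2)$, which is non-decreasing on $[\theta_1+\theta_2,\pi]$. A negative derivative at $\theta_1$ would produce a local minimum in $(\theta_1,\theta_1+\theta_2]$. Hence $\lambda M'(\theta_2)\le M'(\theta_1)$, and the claim follows. ∎

It remains to recover $\omega$ from $J$. Fix $s$ in the stated range and write $s=t(1-\cos\phi)$. Then $\phi\le\pi/12$, $\ t\phi\asymp\sqrt{ts}$, and $t^2\phi^2\ge2ts\ge32\log(800C)$.

*Upper bound.* Let $s'=t(1-\cos\phi')$ with $0\le\phi'\le\phi$. For $\theta\in[\phi'+1/t,\phi'+2/t]$, we have $0\le\chi(\theta,s')\le t(\theta-\phi')\le2$. By Fubini's theorem,
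$$\varphi(2)\,\omega(s)/t\le\int_{1/t}^{3\phi}J(\theta)\,d\theta\le3\phi J_+ .$$

*Lower bound.* For $s'\ge0$ and $0<\theta\le\pi/2$, we have $\partial_\theta\chi(\theta,s')\ge t/2$. If $s'>s$, then $\chi(\phi,s')<0$. For $\theta\in[\phi/4,\phi/2]$, it follows that
$$\varphi(\chi(\theta,s'))\le e^{-t^2\phi^2/32}\,\varphi(\chi(\phi,s')).$$
So the values $s'>s$ contribute at most $J_+/(800C)\le J_-/2$ to $J(\theta)$. Also, $\int_0^{\pi/2}\varphi(\chi(\theta,s'))\,d\theta\le2/t$ for every $s'\ge0$. Integrating the remaining contribution over $[\phi/4,\phi/2]$ gives $2\omega(s)/t\ge\phi J_-/8$.

Together, these show $\sqrt t\,J_-\lesssim\omega(s)/\sqrt s\lesssim\sqrt t\,J_+$, which is the first assertion.

For a sigmoid or a centered ramp of width $a$, we have $\omega(s)\asymp\min(s,a)$ after scaling. On any interval $[s_1,s_2]$, the function $\min(s,a)/\sqrt s$ varies by a factor of at least $(s_2/s_1)^{1/4}$. Thus $t^2\lesssim C^4\log(2C)$, which also holds if the stated range is empty. Since $\log(1/\epsilon)\lesssim t^2+\log C$, the second assertion follows. ∎

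## 5. Learning LTFs via a Single Objective

We now prove Theorem 1.5. Take $\ell=\ell_{1/2}$, so that $h(s)=s^{-1/2}$. We may assume that $\epsilon$ is below a small constant.

A *query* at $(\mathbf w,b)$ draws $n$ fresh examples and returns the empirical versions $\widehat G$ and $\widehat{\mathbf g}$ of $G(1)$ and $\mathbf g$. Let $\beta\in(0,1]$ be a small constant. Let $b_0=\Theta(\sqrt{\log(1/\epsilon)})$ and $T=\Theta(\log(1/\epsilon))$, with large enough constants.

> **Algorithm 1** Square-Root Descent
>
> For each initial $\mathbf w\in\{\mathbf e_1,-\mathbf e_1\}$, and for $k=0,\dots,T$:
>
> 1. Set $[b_-,b_+]=[-b_0,b_0]$. While $b_+-b_->\epsilon^4$, query the midpoint. It replaces $b_+$ if $\widehat G\ge0$, and $b_-$ otherwise.
> 2. Query $(\mathbf w,b_+)$, and set $\phi_k=\sqrt2\,(1-\beta^2/4)^{k/2}$.
> 3. If $\widehat{\mathbf g}\ne\mathbf 0$, add $(\beta\phi_k/2)\,\widehat{\mathbf g}/\|\widehat{\mathbf g}\|$ to $\mathbf w$ and normalize.
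>
> Return the queried point with the fewest mistakes on $\widetilde O(1/\epsilon)$ fresh examples.

**Claim 5.1 (Gradient Estimation).** *Fix a constant $c_0>0$, and let $\xi\in(0,1)$. For $n=\widetilde O(d/(\epsilon\xi))$, a query with $|b|\le b_0$ and $\mathrm{err}(\mathbf w,b)\ge\epsilon$ estimates both $G(1)$ and $\mathbf g$ to within $c_0\Gamma/b_0$, with probability at least $1-\xi$.*

*Proof.* Let $\rho=n^{-4}$. With probability $1-O(n\rho)$, no example has $|m|<\rho$, so we may set the summands to zero on that strip. This changes their means by $O(\sqrt\rho)$ in norm.

Apply the second bound of Lemma 2.2 in the coordinates used for Lemma 3.1. Each coordinate of a truncated summand then has second moment $O(b_0^2I(P)\log n)$. By Chebyshev's inequality, the sampling error is $O\big(b_0\sqrt{d\,I(P)\log n/(\xi n)}\big)$ with probability $1-\xi/2$. The claim follows from $\Gamma\ge\sqrt{\epsilon I(P)}\gtrsim\epsilon$. ∎

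*Proof of Theorem 1.5.* There are $O(\log^2(1/\epsilon))$ queries. For a suitable $n=\widetilde O(d/\epsilon)$, with probability $9/10$, all queries at points of error at least $\epsilon$ are accurate in the sense of Claim 5.1. Assume that this happens.

Fix $(\mathbf w^*,t)$ with error at most $\mathrm{opt}+\epsilon$. Suppose, for a contradiction, that every queried point has error above $C\,\mathrm{err}(\mathbf w^*,t)+\epsilon$, where $C$ is from Proposition 3.2.

We first check that Step 1 finds a nearly stationary threshold. At $b=b_0$, the tail bound from (1) gives $G(1)\ge-\mathbf E[\mathbb 1_H|m|^{-1/2}]\ge-\epsilon^2$. Symmetrically, $G(1)\le\epsilon^2$ at $b=-b_0$. The bisection therefore maintains
$$G(1)\ge-c_0\Gamma/b_0-\epsilon^2\ \text{ at }b_+,\qquad G(1)\le c_0\Gamma/b_0+\epsilon^2\ \text{ at }b_- .$$
The function $s^{-1/2}\mathbb 1\{s>0\}$ differs from its translate by $\delta$ by $4\sqrt\delta$ in $L^1$, and $\mathbf w\cdot\mathbf x$ has bounded density. So the values of $G(1)$ at the final endpoints differ by $O(\epsilon^2)$. The values of $\mathrm{err}$ and $q$ differ by $O(\epsilon^4)$, so the values of $\Gamma$ are comparable. For small $c_0$ and $\epsilon$, we obtain $|G(1)|\le c\Gamma/B$ at $(\mathbf w,b_+)$.

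Consider a run that starts with $\mathbf w\cdot\mathbf w^*\ge0$. We show by induction that $r=\|\mathbf w-\mathbf w^*\|\le\phi_k$ in round $k$. This holds for $k=0$, and it implies $\theta\le\pi/2$. Proposition 3.2 then applies. Since $\widehat{\mathbf g}-\mathbf g\perp\mathbf w$, for small $c_0$ and $\beta$ we get
$$\widehat{\mathbf g}\cdot\mathbf w^*/\|\widehat{\mathbf g}\|\ge\beta\sin\theta\ge\beta r/2 .$$
The normalization in Step 3 is a projection onto the unit ball. So the new squared distance is at most
$$r^2-\beta^2\phi_kr/2+\beta^2\phi_k^2/4 .$$
This is convex in $r$ and is at most $\phi_{k+1}^2$ at both $r=0$ and $r=\phi_k$. The induction is complete.

In round $T$, Proposition 3.2 gives $\mathrm{err}(\mathbf w,b_+)\le O(\phi_T)<\epsilon$, a contradiction. So some queried point has error $O(\mathrm{opt}+\epsilon)$. By the multiplicative Chernoff bound, validation returns a point of error $O(\mathrm{opt}+\epsilon)$ with probability $9/10$. Each query takes time $O(nd)$, and rescaling $\epsilon$ finishes the proof. ∎

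## References

Awasthi, P., Balcan, M. F., and Long, P. M. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 63(6), 2017.

Chandrasekaran, G., Kontonis, V., Stavropoulos, K., and Tian, K. Learning noisy halfspaces with a margin: Massart is no harder than random. In *NeurIPS*, 2024.

Diakonikolas, I. and Zarifis, N. A near-optimal algorithm for learning margin halfspaces with Massart noise. arXiv:2501.09691, 2025.

Diakonikolas, I., Kane, D. M., and Stewart, A. Learning geometric concepts with nasty noise. In *STOC*, 2018.

Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. Non-convex SGD learns halfspaces with adversarial label noise. In *NeurIPS*, 2020.

Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. Learning general halfspaces with adversarial label noise via online gradient descent. In *ICML*, 2022.

Huber, P. J. Robust estimation of a location parameter. *Ann. Math. Statist.*, 35(1), 1964.

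Owen, A. B. Infinitely imbalanced logistic regression. *JMLR*, 8, 2007.

Plackett, R. L. A reduction formula for normal multivariate integrals. *Biometrika*, 41, 1954.

Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

Wang, P., Zarifis, N., and Diakonikolas, J. Efficient optimization on the Euclidean sphere: Riemannian gradient alignment as a unifying principle. arXiv:2609.07723, 2026.

Zheng, Z. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.
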